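\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf A short proof of Wilks-type theorems\\ in random graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Li, Xu, Yang and Zhu proved that the likelihood ratio statistic for a specified or homogeneous null on $r\to\infty$ parameters of the $\beta$-model is asymptotically normal, with centering $r$ and scale $(2r)^{1/2}$. We give a short proof under a weaker hypothesis. It requires only $b_n=o(r^{1/2})$, where $1/b_n$ is the smallest edge variance. The graph structure enters through a single comparison of two norms, so one argument covers both nulls and also the Bradley--Terry model. No approximate inverse of the Fisher information matrix and no martingale construction are needed. One further lemma gives the chi-square limits for fixed $r$. These include the specified null in the Bradley--Terry model, for which the chi-square limit had been reported to fail.
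\end{abstract}

\section{Introduction}

In the $\beta$-model \citep{CDS}, the edges of an undirected graph on $n$ nodes are independent, and
\begin{equation}\label{model-beta}
\mathrm{logit}\,\PP(i \text{ and } j \text{ are adjacent})=\beta_i+\beta_j .
\end{equation}
In the Bradley--Terry model \citep{BT}, the outcomes of paired comparisons among $n$ items are independent, and
\begin{equation}\label{model-bt}
\mathrm{logit}\,\PP(i \text{ beats } j)=\beta_i-\beta_j .
\end{equation}
Each node has its own parameter, so the classical theorem of \citet{Wilks} does not describe likelihood ratio tests in either model as $n\to\infty$.

\citet{Yan} found the null distribution of these tests when $r$ of the parameters are either specified or required to be equal. Their main theorem states that, in the $\beta$-model, twice the log-likelihood ratio is approximately $N(r,2r)$ as $r\to\infty$. This paper gives a simpler proof. With $1/b_n$ denoting the smallest variance of a single binary observation, the results are as follows.

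\begin{itemize}
\item
In both models and under both nulls, the normal limit holds whenever $b_n=o(r^{1/2})$. This contains Theorems 1 and 3 of \citet{Yan}.
\item
The chi-square approximation holds whenever $b_n^3r(\log n)^2=o(n)$. This contains their Theorems 2 and 4, which concern fixed $r$. It also covers the fixed dimensional specified null in the Bradley--Terry model, which they describe as an exception.
\end{itemize}

The original proof works with the node parameters. It approximates the inverse information matrix entry by entry, proves consistency of each maximum likelihood estimator (MLE) through Newton iterations, enumerates sixth-order mixed moments of the degrees, and constructs a martingale for a weighted sum of squared degrees. Several of these steps are repeated for each null and each model.

We work with the vector of edge log-odds instead. A hypothesis then corresponds to a subspace, and the linearized MLE is an orthogonal projection, which never has to be computed. Concavity shows that little likelihood is lost by using this projection in place of the MLE. The cubic term of the expansion is small because its gradient is again a projection. The quadratic term would be exactly chi-square for Gaussian data, and Lindeberg's replacement method transfers this to binary data.

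\subsection{Related work}

Consistency and asymptotic normality of the MLE were established by \citet{CDS} and \citet{YX} for \eqref{model-beta}, and by \citet{SY} for \eqref{model-bt}. The closest work to ours is \citet{Yan}. We keep two of its ideas: to expand the log-likelihood to fourth order, and to control the cubic term through its mean and variance. \citet{Portnoy} obtained a normal limit for a simple null with independent and identically distributed observations from an exponential family. \citet{NB} proved one for the hypergraph $\beta$-model, under a simple null with bounded parameters.

The tools we combine are known. Weighted projections and comparisons of norms were used for log-linear models of growing dimension by \citet{Haberman}. \citet{CPZ} also express the logistic likelihood ratio in terms of subspaces. They determine its worst-case quantiles, and they obtain a chi-square approximation for Gaussian designs at the origin. Our localization step follows the self-concordant analysis of \citet{Bach}; see \citet{Spokoiny} for general likelihood expansions of this kind. For the Bradley--Terry MLE on general comparison graphs, \citet{HLX} expand around a single Newton step from the true parameter, as we do. Their $\ell_1$ bound for voltages plays a role similar to that of our Lemma \ref{lem-local}. Lemma \ref{lem-chi} is an instance of the invariance principle for multilinear forms \citep{Rotar,MOO}, and we include its proof. The two-sided comparison used for fixed $r$ is borrowed from the theory of profile likelihood \citep{MV}.

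Sections \ref{sec-beta} and \ref{sec-bt} state the results for the two models, and Section \ref{sec-disc} discusses them. Section \ref{sec-app} contains all proofs. The proof of the main theorem ends in Section \ref{sec-main}; Section \ref{sec-fixed} is needed only for the results on small $r$.

\section{Wilks-type limits for the $\beta$-model}\label{sec-beta}

Let $a_{ij}$, $1\le i<j\le n$, be the edge indicators, and put $\psi(\tau)=\log(1+\exp\tau)$. The log-likelihood at a point $\gamma$ of the parameter space $\Theta=\R^n$ is
\[
\ell(\gamma)=\sum_{i<j}\{a_{ij}(\gamma_i+\gamma_j)-\psi(\gamma_i+\gamma_j)\}.
\]
We write $\beta$ for the true parameter and set
\begin{equation}\label{def-b}
b_n=\max_{i<j}\frac{1}{\psi''(\beta_i+\beta_j)},\qquad
c_n=\min_{i<j}\frac{1}{\psi''(\beta_i+\beta_j)},
\end{equation}
so that $b_n\ge c_n\ge4$. The number $c_n$ serves only to compare our conditions with earlier ones. Both $\beta$ and $r\le n$ may depend on $n$.

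There are two null hypotheses, each imposing $m\ge1$ restrictions:
\begin{itemize}
\item[(a)] the \emph{specified null} $\beta_i=\beta_i^0$ for $i=1,\ldots,r$, where the $\beta_i^0$ are given and $m=r$;
\item[(b)] the \emph{homogeneous null} $\beta_1=\cdots=\beta_r$, where $m=r-1$.
\end{itemize}
Let $\Theta_0\subset\Theta$ be the null parameter space, and define
\[
T_n=2\Big\{\sup_{\Theta}\ell-\sup_{\Theta_0}\ell\Big\}.
\]
This equals $2\{\ell(\widehat\beta)-\ell(\widehat\beta^0)\}$ when the MLE $\widehat\beta$ and the restricted MLE $\widehat\beta^0$ exist.

\begin{theorem}\label{thm-beta}
Suppose that $b_n=o(r^{1/2})$. Under either null, $\widehat\beta$ and $\widehat\beta^0$ exist and are unique with probability tending to one, and
\begin{equation}\label{normal}
\frac{T_n-r}{\sqrt{2r}}\stackrel{L}{\longrightarrow}N(0,1).
\end{equation}
\end{theorem}

Theorem 1 of \citet{Yan} gives \eqref{normal} under the conditions
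\[
\frac{b_n^5}{c_n^2}=o\Big(\frac{r^{1/2}}{(\log n)^2}\Big)\ \text{ for (a)},\qquad
\frac{b_n^{15}}{c_n^9}=o\Big(\frac{r^{1/2}}{(\log n)^3}\Big)\ \text{ for (b)}.
\]
The left sides are at least $b_n^3$ and $b_n^6$, so each condition implies ours. For bounded parameters, Theorem \ref{thm-beta} lets $r$ diverge arbitrarily slowly. If $r\asymp n$ and all edge probabilities have the same order and tend to zero, it allows any density of larger order than $n^{-1/2}$. The earlier conditions allow about $n^{-1/6}$ for (a) and $n^{-1/12}$ for (b).

The next theorem treats fixed or moderately growing $r$.

\begin{theorem}\label{thm-beta-fixed}
Suppose that $b_n^3r(\log n)^2=o(n)$. Under either null, $\widehat\beta$ and $\widehat\beta^0$ exist and are unique with probability tending to one, and
\begin{equation}\label{kolm}
\sup_{\tau\in\R}\big|\PP(T_n\le\tau)-\PP(\chi^2_m\le\tau)\big|\longrightarrow0 .
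\end{equation}
In particular, $T_n\stackrel{L}{\to}\chi^2_m$ when $r$ is fixed.
\end{theorem}

For fixed $r$, this hypothesis follows from the condition $b_n^3/c_n=o(n^{1/6}/\log n)$ in Theorem 2 of \citet{Yan}.

\section{Wilks-type limits for the Bradley--Terry model}\label{sec-bt}

Let items $i<j$ be compared $k_{ij}$ times, where $1\le k_{ij}\le K$ for a constant $K$, and let $a_{ij}$ count the wins of $i$. Item 1 is the reference, so $\Theta=\{\gamma\in\R^n:\gamma_1=0\}$ and
\[
\ell(\gamma)=\sum_{i<j}\{a_{ij}(\gamma_i-\gamma_j)-k_{ij}\psi(\gamma_i-\gamma_j)\}.
\]
Define $b_n$ and $c_n$ by \eqref{def-b} with $\beta_i-\beta_j$ in place of $\beta_i+\beta_j$, and define $T_n$ as before. The specified null is now $\beta_i=\beta_i^0$ for $i=2,\ldots,r$, with $m=r-1$. The homogeneous null is $\beta_2=\cdots=\beta_r$, with $m=r-2$. Again we assume $m\ge1$.

\begin{theorem}\label{thm-bt}
If $b_n=o(r^{1/2})$, the conclusions of Theorem \ref{thm-beta} hold under either null in the Bradley--Terry model.
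\end{theorem}

\begin{theorem}\label{thm-bt-fixed}
If $b_n^3r(\log n)^2=o(n)$, the conclusions of Theorem \ref{thm-beta-fixed} hold under either null in the Bradley--Terry model.
\end{theorem}

The corresponding conditions of \citet{Yan} are again stronger. They are $b_n^7/c_n^4=o(r^{1/2}/(\log n)^2)$ for growing $r$, and $b_n^{11}/c_n^6=o(n^{1/2}/(\log n)^{5/2})$ for the homogeneous null with fixed $r$.

\begin{remark}
Section 3 of \citet{Yan} asserts, from an informal expansion and a simulation, that there is no chi-square limit under the specified null with fixed $r$. Theorem \ref{thm-bt-fixed} shows that the limit is $\chi^2_{r-1}$. Their expansion identifies a term of order $n^{-1/2}$ in $\widehat\beta_i-\widehat\beta_i^0$ for $i>r$. That term does not depend on $i$, so it cancels from the log-odds of every comparison among these items.

There is also an independent check. If $\beta_2^0=\cdots=\beta_r^0=0$, the null says that $r$ items have equal merit. Choosing a reference item outside this group leaves $T_n$ unchanged and turns the hypothesis into a homogeneous null, for which their own Theorem 4 gives $\chi^2_{r-1}$. We have not repeated their simulation.
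\end{remark}

The two ranges of $r$ together give a statement with no condition on the dimension of the hypothesis.

\begin{corollary}\label{cor}
If $b_n^5(\log n)^2=o(n)$, then \eqref{kolm} holds in both models, under both nulls, for every sequence $r=r_n$ with $m\ge1$.
\end{corollary}

\section{Discussion}\label{sec-disc}

\citet{Yan} ask whether their conditions on $b_n$ and $c_n$ can be weakened, and the theorems above show that they can. We do not claim that the new conditions are necessary, and we give no rate in \eqref{kolm}.

The proof of Theorems \ref{thm-beta} and \ref{thm-bt} does not use the form of the null. It gives \eqref{kolm} for every affine hypothesis of codimension $m$ with $b_n=o(m^{1/2})$, for example equality of the parameters within each of several prescribed groups. The proof for small $r$ does use the fact that the null involves only $r$ nodes.

\section{Appendix}\label{sec-app}

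We treat the two models together. Let $\cE$ be the set of Bernoulli trials. There is one trial for each pair $i<j$ in the $\beta$-model, where we put $K=1$, and there are $k_{ij}$ in the Bradley--Terry model. Let $a_e\in\{0,1\}$ be the outcome of trial $e$. For a trial on the pair $i<j$ and $u\in\R^n$, put $(Xu)_e=u_i+u_j$ or $(Xu)_e=u_i-u_j$, according to the model. Write
\[
\theta=X\beta,\qquad \bar a_e=a_e-\psi'(\theta_e),\qquad
v_e=\psi''(\theta_e),\qquad z_e=\bar a_e/v_e .
\]
The $\bar a_e$ are independent, with mean zero and variances $v_e\in[1/b_n,1/4]$. On $\R^{\cE}$ we use
\[
\langle x,y\rangle=\sum_e v_ex_ey_e,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_\infty=\max_e|x_e| .
\]
Orthogonality always refers to this inner product. The Euclidean norm of $u\in\R^n$ is $|u|$.

For $x=X(\gamma-\beta)$, the difference $\ell(\gamma)-\ell(\beta)$ equals the strictly concave function
\begin{equation}\label{def-F}
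F(x)=\sum_e\{a_ex_e-\psi(\theta_e+x_e)+\psi(\theta_e)\}
=\langle z,x\rangle-\tfrac12\|x\|^2-\sum_e\rho_e(x_e),
\end{equation}
where $\rho_e(\tau)=\psi(\theta_e+\tau)-\psi(\theta_e)-\psi'(\theta_e)\tau-v_e\tau^2/2$. For $n\ge3$, $X$ is injective on $\Theta$. Since $\beta\in\Theta_0$, the map $\gamma\mapsto X(\gamma-\beta)$ takes $\Theta$ bijectively onto $L_1=X\R^n$, and $\Theta_0$ onto a linear subspace $L_0\subset L_1$ of codimension $m$. Thus
\begin{equation}\label{T-F}
T_n=2\sup_{L_1}F-2\sup_{L_0}F .
\end{equation}

We have $\psi'''=\psi''(1-2\psi')$ and $\psi''''=\psi''(1-6\psi'')$, and both are at most $\psi''$ in absolute value. In particular, $\log\psi''$ is $1$-Lipschitz. With Taylor's formula this gives, for $|\tau|\le1/2$,
\begin{equation}\label{taylor}
\frac{v_e}{2}\le\psi''(\theta_e+\tau)\le2v_e,\qquad
|\rho_e'(\tau)|\le v_e\tau^2,\qquad
\Big|\rho_e(\tau)-\frac{\psi'''(\theta_e)}{6}\tau^3\Big|\le v_e\tau^4 .
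\end{equation}

We quote two textbook inequalities from \citet{BLM}.
\begin{itemize}
\item
\emph{Bernstein's inequality.} If $Y$ is a sum of independent centered variables bounded by $M$ in absolute value, and $\Var\,Y\le\sigma^2$, then $\PP(|Y|\ge\lambda)\le2\exp\{-\lambda^2/(2\sigma^2+2M\lambda/3)\}$ for $\lambda>0$.
\item
\emph{The convex Poincar\'e inequality} (their Theorem 3.17). If $a$ has independent coordinates in $[0,1]$ and $G$ is convex and continuously differentiable, then $\Var\,G(a)\le\E\sum_e\{\partial G(a)/\partial a_e\}^2$.
\end{itemize}

The hypothesis of each theorem implies $b_n^2=o(n)$, which we assume from now on. Put
\[
h=\frac{2b_n}{n-2},\qquad\text{so that}\qquad hn=O(b_n),\quad h^2n\to0,\quad h\log n\to0 .
\]
We take $n$ large enough that $9h\log n\le1$.

\subsection{Proof outline}

For a subspace $L\subset L_1$, let $t$ be the projection of $z$ onto $L$. It maximizes the quadratic part of \eqref{def-F} over $L$. Lemma \ref{lem-rem} bounds the cubic and quartic terms at $t$. Lemma \ref{lem-exp} deduces that $2\sup_LF=\|t\|^2+O_p(b_n)$. By Pythagoras' theorem, $T_n$ is therefore within $O_p(b_n)$ of the squared length of a projection of rank $m$. Lemma \ref{lem-chi} compares this squared length with $\chi^2_m$.

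\subsection{Proofs for Theorems \ref{thm-beta} and \ref{thm-bt}}\label{sec-main}

For real numbers $u_1,\ldots,u_k$,
\begin{equation}\label{identity}
\sum_{i<j}(u_i+u_j)^2=(k-2)\sum_iu_i^2+\Big(\sum_iu_i\Big)^2,\qquad
\sum_{i<j}(u_i-u_j)^2=k\sum_iu_i^2-\Big(\sum_iu_i\Big)^2 .
\end{equation}
Write $x\in L_1$ as $Xu$, choosing $\sum_iu_i=0$ in the Bradley--Terry model. Then $\|x\|^2\ge(n-2)|u|^2/b_n$, while $x_e^2\le2|u|^2$ for each $e$. Hence
\begin{equation}\label{norms}
\|x\|_\infty^2\le h\|x\|^2\qquad\text{for all }x\in L_1 .
\end{equation}

In the next three lemmas, $L$ is any nonrandom subspace of $L_1$, $d\le n$ is its dimension, $P$ is the orthogonal projection onto $L$, and $t=Pz$. Take an orthonormal basis $\phi_1,\ldots,\phi_d$ of $L$ and set $H_{ef}=\sum_k\phi_{ke}\phi_{kf}$. Then
\[
(Pw)_e=\sum_fH_{ef}v_fw_f,\qquad t_e=\sum_fH_{ef}\bar a_f,\qquad
\|t\|^2=\sum_{e,f}H_{ef}\bar a_e\bar a_f .
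\]
Moreover,
\begin{equation}\label{kernel}
\sum_ev_eH_{ee}=d,\qquad \sum_fv_fH_{ef}^2=H_{ee},\qquad H_{ef}^2\le hH_{ee},\qquad |H_{ef}|\le h .
\end{equation}
The two identities follow from orthonormality. The first inequality is \eqref{norms} applied to the row $(H_{ef})_f\in L$. Its case $f=e$ gives $H_{ee}\le h$, and hence the second.

Suppose that $y_f$, $f\in\cE$, are independent and that each is $\bar a_f$, an $N(0,v_f)$ variable, or zero. Since $|\bar a_f|\le1$ and $v_f\le1/4$, we have $\E|y_f|^k\le v_f$ for $k=2,3,4$. By \eqref{kernel}, the sum $Y_e=\sum_fH_{ef}y_f$ satisfies
\begin{equation}\label{moments}
|\E Y_e^3|\le\sum_fv_f|H_{ef}|^3\le hH_{ee},\qquad
\E Y_e^4\le3H_{ee}^2+\sum_fv_fH_{ef}^4\le4H_{ee}^2 .
\end{equation}

\begin{lemma}\label{lem-rem}
Let $C=\sum_e\psi'''(\theta_e)t_e^3$ and $D=(\sum_ev_et_e^4)^{1/2}$. Then
\[
\|t\|_\infty^2=O_p(h\log n),\qquad D^2=O_p(b_n),\qquad C=O_p(b_n).
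\]
\end{lemma}

\begin{proof}
By \eqref{kernel}, Bernstein's inequality applies to $t_e$ with $M=\sigma^2=h$. It gives $\PP(|t_e|\ge3\sqrt{h\log n})\le2n^{-3}$. There are at most $Kn^2$ trials, so the first claim follows. Next, \eqref{kernel} and \eqref{moments} give
\[
\E D^2\le4h\sum_ev_eH_{ee}\le4hn,\qquad |\E C|\le h\sum_ev_eH_{ee}\le hn .
\]
As $hn=O(b_n)$, it remains to show that $\Var\,C=O(b_n^2)$.

Write $C=C_+-C_-$, where $C_\pm=\sum_e\max\{\pm\psi'''(\theta_e)t_e^3,0\}$. Both are convex and continuously differentiable in $t$, and hence in $a$, because $t$ is affine in $a$. For either sign, $\partial C_\pm/\partial t_e=v_ew_e$ with $|w_e|\le3t_e^2$. By the chain rule, $\partial C_\pm/\partial a_f=\sum_eH_{fe}v_ew_e=(Pw)_f$. Therefore
\[
\sum_f\Big(\frac{\partial C_\pm}{\partial a_f}\Big)^2\le b_n\|Pw\|^2\le b_n\|w\|^2\le9b_nD^2 .
\]
The convex Poincar\'e inequality gives $\Var\,C_\pm\le36b_nhn=O(b_n^2)$.
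\end{proof}

\begin{lemma}\label{lem-exp}
With probability tending to one, $F$ has a unique maximizer $\widehat x$ on $L$. It satisfies
\[
2F(\widehat x)=\|t\|^2+O_p(b_n),\qquad \|\widehat x-t\|^2=O_p(b_n).
\]
\end{lemma}

\begin{proof}
The case $L=\{0\}$ is trivial. Otherwise put $R=1/(4\sqrt h)$. By Lemma \ref{lem-rem} and $hb_n\to0$, with probability tending to one we have $\|t\|_\infty\le1/4$ and $4D<R$. We work on this event.

Let $w\in L$ with $\|w\|\le R$. Then $\|w\|_\infty\le1/4$ by \eqref{norms}, and $\langle z-t,w\rangle=0$. Expanding $F$ to second order at $t$ and using \eqref{taylor}, we get
\[
F(t+w)-F(t)\le-\sum_e\rho_e'(t_e)w_e-\tfrac14\|w\|^2\le D\|w\|-\tfrac14\|w\|^2 .
\]
The last expression is at most $D^2$. It is negative when $\|w\|>4D$, and in particular on the sphere $\|w\|=R$. By strict concavity, $F$ therefore has a unique maximizer $\widehat x$ on $L$, with
\[
\|\widehat x-t\|\le4D,\qquad 0\le F(\widehat x)-F(t)\le D^2 .
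\]
Finally, $\langle z,t\rangle=\|t\|^2$, so \eqref{def-F} and \eqref{taylor} give $\big|2F(t)-\|t\|^2\big|\le|C|/3+2D^2$. Lemma \ref{lem-rem} now yields both estimates.
\end{proof}

\begin{lemma}\label{lem-chi}
If $d\ge1$ and $U_n=\|t\|^2+o_p(d^{1/2})$, then $\sup_\tau|\PP(U_n\le\tau)-\PP(\chi^2_d\le\tau)|\to0$.
\end{lemma}

\begin{proof}
Let $g_e\sim N(0,v_e)$ be independent of each other and of the data. The variables $\sum_e\phi_{ke}g_e$, $k\le d$, are independent standard normal, so $\sum_{e,f}H_{ef}g_eg_f$ has the law $\chi^2_d$. For both $y=\bar a$ and $y=g$, the diagonal sum $\sum_eH_{ee}y_e^2$ has mean $d$ and variance at most $\sum_ev_eH_{ee}^2\le hd$. Hence, in both cases,
\[
d^{-1/2}\Big(\sum_{e,f}H_{ef}y_ey_f-d\Big)=W(y)+o_p(1),\qquad
W(y)=d^{-1/2}\sum_{e\ne f}H_{ef}y_ey_f .
\]

Fix $\lambda\in\R$ and replace $\bar a_e$ by $g_e$, one trial at a time. At the step for trial $e$ we have $W(y)=A_e+2d^{-1/2}B_ey_e$, where $B_e=\sum_{f\ne e}H_{ef}y_f$ and $(A_e,B_e)$ is independent of $(\bar a_e,g_e)$. By \eqref{moments}, $\E|B_e|^3\le(4H_{ee}^2)^{3/4}\le3H_{ee}^{3/2}$. Expand $\exp(\mathrm{i}\lambda W)$ to second order in $y_e$. The first two moments of $\bar a_e$ and $g_e$ agree, so this step changes $\E\exp(\mathrm{i}\lambda W)$ by at most
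\[
\frac{|2\lambda|^3}{6d^{3/2}}\,\E|B_e|^3\,\big(\E|\bar a_e|^3+\E|g_e|^3\big)
\le8|\lambda|^3d^{-3/2}v_eH_{ee}^{3/2}.
\]
By \eqref{kernel}, the total change is at most $8|\lambda|^3(h/d)^{1/2}$, which tends to zero.

Thus the difference between the characteristic functions of $(U_n-d)/\sqrt d$ and $(\chi^2_d-d)/\sqrt d$ tends to zero pointwise. Every subsequence has a further subsequence along which $d$ is constant or tends to infinity. Along it, the second variable has a continuous limit law, and the first has the same limit by L\'evy's continuity theorem. Distribution functions that converge to a continuous one do so uniformly, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-beta} and \ref{thm-bt}]
Let $P_0$ and $P_1$ be the orthogonal projections onto $L_0$ and $L_1$. Then $Q=P_1-P_0$ is the orthogonal projection onto $L_1\cap L_0^\perp$, which has dimension $m$. Lemma \ref{lem-exp}, applied to $L_1$ and $L_0$, gives the existence and uniqueness of both MLEs. Together with \eqref{T-F}, it also gives
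\[
T_n=\|P_1z\|^2-\|P_0z\|^2+O_p(b_n)=\|Qz\|^2+O_p(b_n).
\]
Since $4\le b_n=o(r^{1/2})$ and $r-2\le m\le r$, we have $m\to\infty$ and $b_n=o(m^{1/2})$. Lemma \ref{lem-chi}, applied to $L_1\cap L_0^\perp$, gives \eqref{kolm}. This implies \eqref{normal}, because $(\chi^2_m-r)/\sqrt{2r}$ tends to $N(0,1)$ in law.
\end{proof}

\subsection{Proofs for Theorems \ref{thm-beta-fixed} and \ref{thm-bt-fixed}}\label{sec-fixed}

For small $r$, an error of order $b_n$ is too large. We reduce it by showing that the vectors in $L_1\cap L_0^\perp$ are concentrated on the trials that involve the tested nodes.

\begin{lemma}\label{lem-local}
If $r=o(n)$, then $\sum_ev_e|q_e|=O(\sqrt{b_nrn})\,\|q\|$, uniformly over $q\in L_1\cap L_0^\perp$.
\end{lemma}

\begin{proof}
Let $S$ be the set of trials involving at least one of the nodes $1,\ldots,r$, and put $\sigma^2=\sum_{e\notin S}v_eq_e^2$. Write $q=Xu$, choosing $\sum_{j>r}u_j=0$ in the Bradley--Terry model. Let $u'$ be $u$ with its first $r$ coordinates set to zero, and let $q'=Xu'$. Applying \eqref{identity} to $u_{r+1},\ldots,u_n$ gives $\sigma^2\ge(n-r-2)|u'|^2/b_n$.

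The null does not restrict the last $n-r$ parameters, so $q'\in L_0$ and $\langle q,q'\rangle=0$. Also $q'=q$ outside $S$, and $\sum_{e\in S}v_e(q'_e)^2\le Kr|u'|^2$. Hence
\[
\sigma^2=-\sum_{e\in S}v_eq_eq'_e\le\|q\|\sqrt{Kr}\,|u'|\le\sigma\|q\|\sqrt{\frac{Krb_n}{n-r-2}},
\]
so $\sigma=O(\sqrt{b_nr/n})\,\|q\|$. The Cauchy--Schwarz inequality on $S$ and on its complement gives $\sum_ev_e|q_e|\le\sqrt{Krn}\,\|q\|+\sqrt K\,n\sigma$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-beta-fixed} and \ref{thm-bt-fixed}]
Keep the notation $P_0$, $P_1$ and $Q$. For $j=0,1$, let $t^j=P_jz$, and let $\widehat x^j$ be the maximizer on $L_j$ given by Lemma \ref{lem-exp}. Put $s=Qz=t^1-t^0$. For $x\in L_0$ and $q\in L_1\cap L_0^\perp$, formula \eqref{def-F} gives
\begin{equation}\label{increment}
2\{F(x+q)-F(x)\}=\|s\|^2-\|q-s\|^2-2\sum_e\{\rho_e(x_e+q_e)-\rho_e(x_e)\}.
\end{equation}
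The left side is at most $T_n$ for $(x,q)=(\widehat x^0,s)$. It is at least $T_n$ for $(x,q)=(P_0\widehat x^1,Q\widehat x^1)$.

For these two choices, each of $x$ and $x+q$ has the form $t^j+w$, where $w$ is one of $\widehat x^0-t^0$, $\widehat x^1-t^1$ and $P_0(\widehat x^1-t^1)$. By Lemma \ref{lem-exp}, $\|w\|^2=O_p(b_n)$. Lemma \ref{lem-rem} and \eqref{norms} then give $\|t^j+w\|_\infty=o_p(1)$. Using also Lemma \ref{lem-local}, we obtain
\begin{align*}
\sum_ev_e(t^j_e+w_e)^2|q_e|
&\le2\|t^j\|_\infty^2\sum_ev_e|q_e|+2\|w\|_\infty\|w\|\,\|q\|\\
&=O_p\big(h\sqrt{b_nrn}\,\log n+\sqrt h\,b_n\big)\|q\|=o_p(1)\,\|q\|,
\end{align*}
where the last step uses $b_n^3r(\log n)^2=o(n)$. By \eqref{taylor} and the mean value theorem, with probability tending to one,
\[
|\rho_e(x_e+q_e)-\rho_e(x_e)|\le v_e\{x_e^2+(x_e+q_e)^2\}|q_e|\qquad\text{for all }e .
\]
For both choices, the sum in \eqref{increment} is therefore at most $\varepsilon_n\|q\|$ in absolute value, where $\varepsilon_n=o_p(1)$. Since $\|q\|\le\|s\|+\|q-s\|$ and $2\varepsilon_n\|q-s\|-\|q-s\|^2\le\varepsilon_n^2$, it follows that
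\[
\|s\|^2-2\varepsilon_n\|s\|\le T_n\le\|s\|^2+2\varepsilon_n\|s\|+\varepsilon_n^2 .
\]
As $\E\|s\|^2=m$, we conclude that $T_n=\|Qz\|^2+o_p(m^{1/2})$. Lemma \ref{lem-chi} gives \eqref{kolm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every subsequence has a further subsequence along which either $b_n^2/r\to0$ or $r=O(b_n^2)$. In the first case, \eqref{kolm} was obtained in the proof of Theorems \ref{thm-beta} and \ref{thm-bt}. In the second, $b_n^3r(\log n)^2=O(b_n^5(\log n)^2)=o(n)$, so Theorems \ref{thm-beta-fixed} and \ref{thm-bt-fixed} apply.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{Bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

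\bibitem[Bradley and Terry(1952)]{BT}
Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39, 324--345.

\bibitem[Chardon et al.(2026)]{CPZ}
Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem[Chatterjee et al.(2011)]{CDS}
Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Annals of Applied Probability}, 21, 1400--1435.

\bibitem[Haberman(1977)]{Haberman}
Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. \emph{Annals of Statistics}, 5, 1148--1169.

\bibitem[Han et al.(2026)]{HLX}
Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Mossel et al.(2010)]{MOO}
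Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 295--341.

\bibitem[Murphy and van der Vaart(2000)]{MV}
Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{Journal of the American Statistical Association}, 95, 449--465.

\bibitem[Nandy and Bhattacharya(2023)]{NB}
Nandy, S. and Bhattacharya, B. B. (2023). Degree heterogeneity in higher-order networks: inference in the hypergraph $\beta$-model. arXiv:2307.02818.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 16, 356--366.

\bibitem[Rotar'(1979)]{Rotar}
Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis}, 9, 511--530.

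\bibitem[Simons and Yao(1999)]{SY}
Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics}, 27, 1041--1060.

\bibitem[Spokoiny(2024)]{Spokoiny}
Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.

\bibitem[Wilks(1938)]{Wilks}
Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Annals of Mathematical Statistics}, 9, 60--62.

\bibitem[Yan et al.(2025)]{Yan}
Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2025). Likelihood ratio tests in random graph models with increasing dimensions. \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2488477. Theorem and section numbers refer to arXiv:2311.05806.

\bibitem[Yan and Xu(2013)]{YX}
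Yan, T. and Xu, J. (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika}, 100, 519--524.

\end{thebibliography}

\end{document}
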